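# Convergence analysis of RASPEN in the limit of many subdomains for a class of quasilinear problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** RASPEN applies Newton's method to the fixed point equation of a nonlinear overlapping Schwarz iteration. We ask what this method becomes when the subdomains shrink. We consider monotone discretizations of scalar elliptic equations that become semilinear, with at most quadratic growth in the gradient, after division by a positive solution-dependent factor. Suppose that the Newton iterates for the *divided* equation remain regular, with uniformly invertible Jacobians and summable residuals. We prove that, for subdomains of small diameter $H$, the RASPEN iterates stay within $O(H)$ of them. The mesh must resolve the subdomains, and the overlap must leave a fixed portion of each one free. The estimate is otherwise uniform in the mesh, the overlap, and the number and shape of the subdomains. In this regime RASPEN therefore reduces to classical Newton for semilinear problems, and to Newton with a nonlinear row scaling for quasilinear ones. Examples show that this scaling can help or harm, and that for anisotropic nonlinearities there need not be a limit independent of the decomposition.

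**Key-words:** Newton, nonlinear preconditioner, restricted additive Schwarz, weak scalability

## 1. Introduction

Nonlinear Schwarz preconditioning replaces a discretized equation $F(u)=0$ by an equation $\mathcal F(u)=0$ built from nonlinear subdomain solves, to which Newton's method is then applied. Cai and Keyes [5] introduced it with an approximate Jacobian (ASPIN). Dolean, Gander, Kheriji, Kwok and Masson [8] combined restricted prolongations with the exact Jacobian (RASPEN), and observed that the number of outer iterations is insensitive to the number of subdomains. Chaouqui, Gander, Kumbhar and Vanzan [6] showed that the iteration can be carried out on the skeleton alone (SRASPEN). Away from the solution, monotone convergence is known for some concave systems [4], while Newton-accelerated Schwarz iterations can cycle on other problems [11].

The closest work is that of Ettaouchi, Giraud, Kruse and Tardieu [9]. For a fixed decomposition, they bound the error after a RASPEN step by a constant $\beta$ times the squared error on the skeleton. They leave undecided how $\beta$ compares with the constant $\beta'$ of classical Newton. In their weak scalability experiment, RASPEN takes between 3 and 11 iterations on 2 to 128 subdomains, whereas the Newton count grows from 18 to 127. This suggests a question: **which iteration does RASPEN approach as the number of subdomains tends to infinity?**

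Since the local problems become almost linear, one might expect the answer to be classical Newton. In general it is not. Suppose that
$$F(u)=\alpha(u)\,S(u),\qquad S(u)=Lu+b(u),$$
where $\alpha$ is a positive nodal factor, $L$ is linear and satisfies the maximum principle, and $b$ is of first order with natural growth. We show that RASPEN follows Newton's method for $S$, for as long as the latter stays regular in the sense of Definition 2.1 and its residuals have a bounded sum. The initial guess need not be close to a solution. For the two model equations of [9], the Forchheimer equation being taken without flow reversal, the passage from $F$ to $S$ is
$$-\big(q(\lambda u')\big)'=f\quad\longrightarrow\quad-(\lambda u')'=f\sqrt{1+4\rho|\lambda u'|},$$
$$-\nabla\cdot(a(u)\nabla u)=f\quad\longrightarrow\quad-\Delta u=\frac{a'(u)|\nabla u|^2+f}{a(u)}.$$
To our knowledge this limit has not been identified before.

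The main difficulty is uniformity in the mesh: RASPEN iterates jump across interfaces, while $b$ may be quadratic in the gradient. We keep a private copy of the unknown on each subdomain, as Aiton and Driscoll do [1], and use positivity, as in the linear theory of Frommer and Szyld [10]. Residuals are measured by their Green potentials. This is a discrete form of the Kato norm [2], and the accompanying gradient estimate is modelled on the BMO estimate for quadratic backward stochastic equations [13].

We begin in Section 2 with the class of problems and the iterations to be compared. Section 3 proves the limit theorem, identifies the limit of the quadratic error term, and examines the role of the exact Jacobian. Section 4 applies the results to test models.

## 2. Nonlinear Schwarz Method and Normal Form

### 2.1. Model Problem

Let $\Omega$ be a finite set of free nodes and $\partial\Omega$ a finite set of Dirichlet nodes. A *state* is a function on $\Omega\cup\partial\Omega$ equal to given data $u_D$ on $\partial\Omega$. An *increment* is a function vanishing on $\partial\Omega$, and $V=\mathbb R^\Omega$ is the space of increments. Products and inequalities are understood node by node.

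Let $\ell_{xy}\ge0$ be weights, for $x\in\Omega$ and $y\ne x$. We call $y$ a neighbour of $x$ if $\ell_{xy}>0$, and assume that a chain of neighbours leads from every node to $\partial\Omega$. Set
$$Lv(x)=\sum_y\ell_{xy}\big(v(x)-v(y)\big),\qquad|\nabla v|^2(x)=\sum_y\ell_{xy}\big(v(x)-v(y)\big)^2,$$
so that
$$|\nabla v|^2=2v\,Lv-L(v^2).\tag{2.1}$$
By the discrete maximum principle, the principal submatrix $L_E$ has a nonnegative inverse for every $E\subset\Omega$. We write $\tau(E)=\|L_E^{-1}\|_\infty$, with $\tau(\emptyset)=0$.

We consider systems
$$F(u)=\alpha(u)S(u)=0,\qquad S(u)=Lu+b(u),\tag{2.2}$$
with $\alpha>0$ and $b$ of class $C^1$, and call $S$ the *normal form*. After moving a constant into $\alpha$, we assume $\tau(\Omega)\le1$. The next definition expresses that $b$ is of lower order. For an increment $\phi$, put $\langle\phi\rangle(x)=\|\phi\|_\infty+|\nabla\phi|(x)$.

**DEFINITION 2.1.** *Let $M\ge1$. A state $z$ is $M$-regular if, for all $\phi,\psi\in V$ with $\|\psi\|_\infty\le1$,*
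$$|db(z)\phi|\le M\langle\phi\rangle,\tag{R1}$$
$$\big|\big(db(z+\psi)-db(z)\big)\phi\big|\le M\langle\psi\rangle\big(\langle\phi\rangle+\langle\psi\rangle\|\phi\|_\infty\big),\tag{R2}$$
$$\|dS(z)^{-1}\|_\infty\le M.\tag{R3}$$

These conditions do not involve any decomposition. For nonlinear diffusion, (R1) and (R2) only require bounds on $z$ and $|\nabla z|$; see Section 4.1.

### 2.2. Decomposition of the Domain

Let $\Omega_1,\dots,\Omega_N$ cover $\Omega$, with restrictions $R_i$ and extensions by zero $P_i$. Let $\theta_i\ge0$ be supported in $\Omega_i$, with $\sum_i\theta_i=1$. Standard RASPEN takes for $\theta_i$ the indicator functions of a nonoverlapping partition. Let $\Omega_{\rm ov}$ be the set of nodes lying in at least two subdomains. The decomposition will enter our estimates only through
$$\tau=\max\{\tau(\Omega_1),\dots,\tau(\Omega_N),\tau(\Omega_{\rm ov})\}.$$
This number is typically of order $H^2$, as the following lemma shows.

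**LEMMA 2.2.** *Let the nodes lie in $\mathbb R^D$, with neighbours at distance at most $h$. Assume that, for some $\nu>0$, all $x\in\Omega$ and all unit vectors $\xi$,*
$$\sum_y\ell_{xy}(y-x)=0,\qquad\nu\le\sum_y\ell_{xy}\big((y-x)\cdot\xi\big)^2\le\nu^{-1}.$$
*Assume that each $\Omega_i$ has diameter at most $H$ and contains a node $p_i$ at distance at least $\vartheta H>0$ from $\Omega_{\rm ov}$. Then $\tau\le CH^2$ whenever $h\le cH$, where $c,C>0$ depend only on $D,\nu,\vartheta$.*

*Proof.* If $\varphi\ge0$ on $E$ and its neighbours, and $L\varphi\ge\gamma>0$ on $E$, then $\tau(E)\le\max_E\varphi/\gamma$. For $E=\Omega_i$, take $\varphi=(H+h)^2-|x-p_i|^2$, which satisfies $L\varphi\ge D\nu$.

For $E=\Omega_{\rm ov}$, take $\varphi=\min_i\varphi_i$, where $\varphi_i=1-\exp(-\mu|x-p_i|^2/H^2)$ and $\mu=D/(\nu\vartheta)^2$. At $x\in\Omega_{\rm ov}$, the minimum is attained at an index with $\vartheta H\le|x-p_i|\le H$. Taylor's formula gives
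$$L\varphi(x)\ge L\varphi_i(x)\ge\frac{e^{-\mu}}{H^2}\Big(2\mu^2\nu\vartheta^2-\frac{\mu D}{\nu}\Big)-\frac{C'h}{H^3}.$$
The bracket equals $\mu D/\nu$, so the right-hand side is at least a fixed multiple of $H^{-2}$ when $h/H$ is small. □

The assumptions on $L$ hold for the standard finite difference Laplacian. No lower bound on the overlap and no smoothness of the interfaces is required.

### 2.3. Three Newton iterations

For a state $u$, let $w_i(u)$ be the state that equals $u$ outside $\Omega_i$ and solves $R_iF(w_i)=0$. We assume throughout that each such problem has at most one solution; existence will be proved where it is needed. The RASPEN function is
$$\mathcal F(u)=u-\sum_i\theta_iw_i(u).$$
We compare the maps
$$\Phi(u)=u-d\mathcal F(u)^{-1}\mathcal F(u),\qquad\Psi(u)=u-dS(u)^{-1}S(u),\qquad\mathcal N(u)=u-dF(u)^{-1}F(u).$$
All solves are exact. The results on $\Phi$ also apply to the variant of SRASPEN that recovers the RASPEN iterates [9, Proposition 3.10].

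Since $R_iF$ and $R_iS$ have the same zeros, $\Phi$ does not depend on $\alpha$. Classical Newton is invariant under constant row scalings [7], but not under solution-dependent ones. For differentiable $\alpha$, the step $\zeta=\Psi(u)-u$ solves
$$\Big(dF(u)-\operatorname{diag}\big(F(u)/\alpha(u)\big)\,d\alpha(u)\Big)\zeta=-F(u).\tag{2.3}$$

## 3. Convergence Analysis

We work with *families* $\mathbf v=(v_1,\dots,v_N)$ of states or of increments, and write $\hat{\mathbf v}=\sum_i\theta_iv_i$ for the glued function.

- A family is *matched* if $v_i=\hat{\mathbf v}$ on $\Omega\setminus\Omega_i$ for every $i$.
- A family is *local* if each $v_i$ vanishes outside $\Omega_i$.

A single function is identified with a constant family, which is matched. Operators act on each component. The $i$-th components of $L\mathbf v$, $|\nabla\mathbf v|$, $b(\mathbf v)$ and similar expressions are restricted to $\Omega_i$, so these expressions belong to $W=\prod_i\mathbb R^{\Omega_i}$.

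A matched or local family of increments is determined by its restriction $\mathbf v^\flat=(R_iv_i)_i\in W$, which is arbitrary. In these coordinates, $L$ acts on local families by $\mathbf L_0=\operatorname{diag}(L_{\Omega_i})$, and on matched families by
$$(\mathbf L\mathbf g)_i(x)=(L_{\Omega_i}g_i)(x)-\sum_{y\in\Omega\setminus\Omega_i}\ell_{xy}\sum_j\theta_j(y)g_j(y).$$
A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector has a nonnegative inverse [3]. The matrix $\mathbf L$ maps the constant family $L_\Omega^{-1}1$ to $1$, and $\mathbf L\le\mathbf L_0$. Hence
$$0\le\mathbf L_0^{-1}\le\mathbf L^{-1},\qquad\mathbf L^{-1}1\le1,\qquad\mathbf L_0^{-1}1\le\tau.\tag{3.1}$$

For $\mathbf g\in W$ and any family of increments $\mathbf v$, define the norms
$$\|\mathbf g\|_{(1)}=\big\|\mathbf L^{-1}|\mathbf g|\big\|_\infty,\qquad\|\mathbf g\|_{(2)}=\|\mathbf g^2\|_{(1)}^{1/2},\qquad\|\mathbf v\|_E=\|\mathbf v\|_\infty+\big\||\nabla\mathbf v|\big\|_{(2)}.$$
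The Cauchy–Schwarz inequality in each row of $\mathbf L^{-1}$ gives
$$\|\mathbf f\mathbf g\|_{(1)}\le\|\mathbf f\|_{(2)}\|\mathbf g\|_{(2)},\qquad\|\mathbf g\|_{(1)}\le\|\mathbf g\|_{(2)}\le\|\mathbf g\|_\infty.$$
Let $z$ be $M$-regular and put $r(\boldsymbol\psi)=b(z+\boldsymbol\psi)-b(z)-db(z)\boldsymbol\psi$. For $\|\boldsymbol\psi\|_E\le1$, conditions (R1) and (R2) now yield
$$\begin{gathered}\|db(z)\boldsymbol\phi\|_{(2)}\le M\|\boldsymbol\phi\|_E,\\ \big\|\big(db(z+\boldsymbol\psi)-db(z)\big)\boldsymbol\phi\big\|_{(1)}\le2M\|\boldsymbol\psi\|_E\|\boldsymbol\phi\|_E,\qquad\|r(\boldsymbol\psi)\|_{(1)}\le M\|\boldsymbol\psi\|_E^2.\end{gathered}\tag{3.2}$$

### 3.1. Linear estimates

We start with a gradient estimate that takes the place of elliptic regularity.

**LEMMA 3.1.** *Every matched or local family of increments satisfies*
$$\|\mathbf v\|_\infty\le\|L\mathbf v\|_{(1)},\qquad\|\mathbf v\|_E\le3\|\mathbf v\|_\infty^{1/2}\|L\mathbf v\|_{(1)}^{1/2}\le3\|L\mathbf v\|_{(1)}.$$
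*If $\mathcal K\mathbf g$ denotes the local family with $L\mathcal K\mathbf g=\mathbf g$, then*
$$\|\mathcal K\mathbf g\|_E\le3\min\big\{\|\mathbf g\|_{(1)},\ \tau^{1/4}\|\mathbf g\|_{(2)},\ \tau^{1/2}\|\mathbf g\|_\infty\big\}.\tag{3.3}$$

*Proof.* By (3.1), $|\mathbf v^\flat|\le\mathbf L^{-1}|L\mathbf v|$. The other values of $\mathbf v$ are zero or convex combinations of entries of $\mathbf v^\flat$. This proves the first bound.

In both cases $v_i(y)^2\le\sum_j\theta_j(y)v_j(y)^2$ for $y\in\Omega\setminus\Omega_i$. Thus $L(\mathbf v^2)\ge\mathbf L\big((\mathbf v^\flat)^2\big)$, and (2.1) gives
$$\mathbf L^{-1}|\nabla\mathbf v|^2\le2\mathbf L^{-1}(\mathbf v^\flat L\mathbf v)-(\mathbf v^\flat)^2\le2\|\mathbf v\|_\infty\|L\mathbf v\|_{(1)}.$$
The second bound follows because $1+\sqrt2\le3$.

Finally, (3.1) gives $|\mathbf L_0^{-1}\mathbf g|\le\tau\|\mathbf g\|_\infty$ and
$$|\mathbf L_0^{-1}\mathbf g|\le(\mathbf L_0^{-1}1)^{1/2}(\mathbf L_0^{-1}\mathbf g^2)^{1/2}\le\tau^{1/2}\|\mathbf g\|_{(2)}.$$
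Inserting these in the second bound proves (3.3). □

The next lemma shows that the copies in a matched family nearly agree, even if their right-hand sides disagree on the overlap.

**LEMMA 3.2.** *Let $\mathbf v$ be a matched family of increments with $\|L\mathbf v\|_\infty\le1$. There is $\bar v\in V$ such that $\|L\bar v\|_{(1)}\le3$ and $\|\mathbf v-\bar v\|_E\le9\sqrt\tau$.*

*Proof.* Put $\bar v=\max_iv_i$ and $\underline v=\min_iv_i$. Since $\mathbf v$ is matched, the maximum at $x\in\Omega$ is attained by some $i$ with $x\in\Omega_i$. Hence $L\bar v(x)\le Lv_i(x)\le1$. Likewise $L\underline v\ge-1$. The difference $\bar v-\underline v$ vanishes outside $\Omega_{\rm ov}$, so $0\le\bar v-\underline v\le2\tau$.

From $L\bar v\le1$ we get $|L\bar v|\le2-L\bar v$. Since $\|\bar v\|_\infty\le1$, this gives $L_\Omega^{-1}|L\bar v|\le2-\bar v\le3$. Lemma 3.1, applied to the matched family $\mathbf v-\bar v$, yields $\|\mathbf v-\bar v\|_E\le3\sqrt{2\tau\cdot4}\le9\sqrt\tau$. □

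We can now transfer the invertibility of a linearized operator to matched families. As in Schatz's argument for indefinite Galerkin problems [12], no sign condition on the lower order term is needed.

**LEMMA 3.3.** *Let $J=L+B$ on $V$, with $|B\phi|\le M\langle\phi\rangle$ and $\|J^{-1}\|_\infty\le M$. There are $\tau_0>0$ and $C_0\ge1$, depending only on $M$, such that for $\tau\le\tau_0$ every matched family of increments satisfies*
$$\|L\mathbf v\|_{(1)}\le C_0\|J\mathbf v\|_{(1)}.$$

*Proof.* It suffices to construct, for each $\mathbf g$ with $\|\mathbf g\|_{(1)}\le1$, a matched $\mathbf v$ such that
$$\|J\mathbf v-\mathbf g\|_{(1)}\le\tfrac12,\qquad\|L\mathbf v\|_{(1)}\le C(M).\tag{3.4}$$
Indeed, a geometric series then produces an exact solution with twice this bound. That solution is unique because the system is square.

Let $\mathbf v^0$ be matched with $L\mathbf v^0=\mathbf g$, and put $\mathbf f=B\mathbf v^0$. Then $\|\mathbf f\|_{(2)}\le3M$. Set $\Lambda=36M^2$, and let $\mathbf f'$ equal $\mathbf f$ where $|\mathbf f|\le\Lambda$ and zero elsewhere. Since $|\mathbf f-\mathbf f'|\le\mathbf f^2/\Lambda$, we have $\|\mathbf f-\mathbf f'\|_{(1)}\le1/4$.

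Suppose first that $\mathbf g$ is a single function, so that $\mathbf v^0$ and $\mathbf f'$ are too. The function $y=J^{-1}\mathbf f'$ satisfies $\|y\|_\infty\le M\Lambda$. By Lemma 3.1,
$$\|Ly\|_{(1)}\le\Lambda+3M\big(M\Lambda\|Ly\|_{(1)}\big)^{1/2},$$
so $\|Ly\|_{(1)}\le(2+9M^3)\Lambda$. Thus the single function $\mathbf v^0-y$ satisfies (3.4). The geometric series, taken within $V$, gives
$$\|LJ^{-1}g\|_{(1)}\le C'(M)\|g\|_{(1)}\qquad(g\in V).$$

For general $\mathbf g$, let $\mathbf y$ be matched with $L\mathbf y=\mathbf f'$. Lemma 3.2 provides $\bar y\in V$ with $\|L\bar y\|_{(1)}\le3\Lambda$ and $\|\mathbf y-\bar y\|_E\le9\Lambda\sqrt\tau$. Take $\mathbf v=\mathbf v^0-\mathbf y+J^{-1}B\bar y$. Then
$$J\mathbf v-\mathbf g=(\mathbf f-\mathbf f')-B(\mathbf y-\bar y),\qquad\|L\mathbf v\|_{(1)}\le1+\Lambda+9M\Lambda C'(M).$$
The residual has norm at most $1/4+9M\Lambda\sqrt\tau$, which proves (3.4) for small $\tau$. □

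### 3.2. RASPEN limit analysis

We first compare a single step of $\Phi$ with a single step of $\Psi$.

**PROPOSITION 3.4.** *There are $\tau_1,\epsilon_1>0$ and $C_1\ge1$, depending only on $M$, with the following property. Let $\tau\le\tau_1$, and let $z$ be $M$-regular with $s=\|S(z)\|_\infty\le M$. Let $\mathbf v$ be a matched family of states with $\epsilon=\|L(\mathbf v-z)\|_{(1)}\le\epsilon_1$. Then $\Phi$ is defined at $u=\hat{\mathbf v}$, and $\Phi(u)=\hat{\mathbf v}^+$ for a matched family satisfying*
$$\|L(\mathbf v^+-\Psi(z))\|_{(1)}\le C_1(\epsilon+\sqrt\tau\,s)(\epsilon+s).\tag{3.5}$$
*In particular,*
$$\|\Phi(z)-\Psi(z)\|_\infty\le C_1\sqrt\tau\,\|S(z)\|_\infty^2.\tag{3.6}$$

*Proof.* All smallness requirements below depend only on $M$.

*Local solutions.* Put $\mathbf e=\mathbf v-z$, so that $\|\mathbf e\|_E\le3\epsilon$. We seek $\mathbf w=(w_i(u))_i$ in the form $\mathbf v-\mathbf c$ with $\mathbf c$ local. The equation $S(\mathbf w)=0$ reads
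$$\mathbf c=\mathcal T(\mathbf c):=\mathcal K\big[S(z)+L\mathbf e+b(z+\mathbf e-\mathbf c)-b(z)\big].$$
Let $r_0=1/(48M)$ and assume $3\epsilon\le r_0$. On the ball $\|\mathbf c\|_E\le r_0$, estimates (3.2) and (3.3) give
$$\|d\mathcal T(\mathbf c)\|_E\le3M\tau^{1/4}+12Mr_0\le\tfrac12,\qquad\|\mathcal T(0)\|_E\le21M(\epsilon+\sqrt\tau s)\le\tfrac{r_0}2,$$
once $\tau$ and $\epsilon$ are small. Hence $\mathcal T$ has a fixed point, with $\|\mathbf c\|_E\le2\|\mathcal T(0)\|_E$. Writing $\boldsymbol\psi=\mathbf w-z$, we obtain
$$\delta:=\|\boldsymbol\psi\|_E\le45M(\epsilon+\sqrt\tau s).\tag{3.7}$$
The operator $I-d\mathcal T(\mathbf c)=\mathcal K\,dS(\mathbf w)$ is invertible on local families. Each local Jacobian is therefore invertible, and $w_i$ is $C^1$ near $u$. The derivative $dw_i(u)\phi$ equals $\phi$ outside $\Omega_i$ and is annihilated by $R_i\,dS(w_i)$.

*The outer step.* By (3.2) and Lemma 3.1, every matched family of increments satisfies
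$$\|(dS(\mathbf w)-dS(z))\boldsymbol\phi\|_{(1)}\le6M\delta\|L\boldsymbol\phi\|_{(1)}.$$
When $12MC_0\delta\le1$, Lemma 3.3 gives
$$\|L\boldsymbol\phi\|_{(1)}\le2C_0\|dS(\mathbf w)\boldsymbol\phi\|_{(1)}.\tag{3.8}$$
If $d\mathcal F(u)\phi=0$, the family $(dw_i(u)\phi)_i$ glues to $\phi$ and is therefore matched. It vanishes by (3.8), so $\phi=0$. Thus $\Phi(u)$ is defined. Set
$$v_i^+=w_i+dw_i(u)\big(\Phi(u)-u\big).$$
The Newton equation for $\mathcal F$ says exactly that $\hat{\mathbf v}^+=\Phi(u)$. Consequently $\mathbf v^+$ is matched, and $dS(\mathbf w)(\mathbf v^+-\mathbf w)=0$.

*Comparison.* Let $\zeta=\Psi(z)-z$. Lemmas 3.1 and 3.3 give $\|\zeta\|_E\le3C_0s$. Using $dS(z)\zeta=-S(z)$ and $0=S(\mathbf w)=S(z)+dS(z)\boldsymbol\psi+r(\boldsymbol\psi)$, we find
$$dS(\mathbf w)\big(\mathbf v^+-\Psi(z)\big)=dS(\mathbf w)(\boldsymbol\psi-\zeta)=\big(db(\mathbf w)-db(z)\big)(\boldsymbol\psi-\zeta)-r(\boldsymbol\psi).\tag{3.9}$$
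By (3.2), the right-hand side has $\|\cdot\|_{(1)}$ norm at most $3M\delta(\delta+3C_0s)$. Together with (3.7) and (3.8), this proves (3.5). Taking $\mathbf v=z$ gives (3.6). □

The output of Proposition 3.4 has the same form as its input, so the estimate can be iterated. This gives our main result.

**THEOREM 3.5.** *For every $M\ge1$ there are $\tau_*>0$, $C$ and $k_0$, depending only on $M$, such that the following holds for every problem (2.2). Let $z^{(k+1)}=\Psi(z^{(k)})$ for $0\le k<k_{\max}\le\infty$. Assume that $z^{(k)}$ is $M$-regular for these $k$, and that*
$$\sum_{k<k_{\max}}\|S(z^{(k)})\|_\infty\le M.$$
*Then, for every decomposition with $\tau\le\tau_*$, the RASPEN iterates starting from $u^{(0)}=z^{(0)}$ are defined and satisfy*
$$\|u^{(k)}-z^{(k)}\|_\infty\le C\sqrt\tau\qquad\text{for all integers }0\le k\le k_{\max}.\tag{3.10}$$
*If $k_{\max}=\infty$, both sequences converge to the same root $u^*$ of $F$, and*
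$$\|u^{(k)}-u^*\|_\infty\le2^{-2^{k-k_0}}\qquad(k\ge k_0).\tag{3.11}$$

*Proof.* Start from the constant family $\mathbf v^{(0)}=z^{(0)}$ and apply Proposition 3.4 repeatedly. Put $s_k=\|S(z^{(k)})\|_\infty$ and $\epsilon^{(k)}=\|L(\mathbf v^{(k)}-z^{(k)})\|_{(1)}$. As long as $\epsilon^{(k)}\le\min(\epsilon_1,1/C_1)$, we have
$$\epsilon^{(k+1)}\le(1+C_1s_k)\big(\epsilon^{(k)}+\sqrt\tau s_k\big).$$
Since $\epsilon^{(0)}=0$, it follows that $\epsilon^{(k+1)}\le Me^{C_1M}\sqrt\tau$. For small $\tau_*$ the induction never stops, and (3.10) follows from Lemma 3.1.

Now let $k_{\max}=\infty$ and put $t_k=\|L(z^{(k+1)}-z^{(k)})\|_{(1)}$. Lemma 3.3 gives $t_k\le C_0\|S(z^{(k)})\|_{(1)}$, so $\sum_kt_k\le C_0M$. Hence $z^{(k)}$ converges to a root $u^*$, which is $M$-regular by continuity. The residual $S(z^{(k+1)})$ is the Taylor remainder of $b$ at $z^{(k)}$. By (3.2), $t_{k+1}\le9C_0Mt_k^2$ whenever $t_k\le1/3$.

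Set
$$\eta=\min\Big\{\frac1{18C_0M},\ \frac{\epsilon_1}3,\ \frac1{6C_1}\Big\},\qquad k_0=\lceil C_0M/\eta\rceil.$$
Some $j\le k_0$ satisfies $t_j\le\eta$. From then on $t_k$ at least halves at each step, so $\|L(z^{(j)}-u^*)\|_{(1)}\le2\eta$. After decreasing $\tau_*$, we also have $\epsilon^{(j)}\le\eta$.

The quantities $e_k=\|L(\mathbf v^{(k)}-u^*)\|_{(1)}$ therefore satisfy $e_j\le3\eta$. Proposition 3.4 with $z=u^*$ and $s=0$ gives $e_{k+1}\le C_1e_k^2$ for $k\ge j$. Thus $C_1e_k\le2^{-2^{k-j}}$, which implies (3.11). □

**Remark 1.** *Under the assumptions of Lemma 2.2, the bound (3.10) is $O(H)$. It covers weak scaling, where $H/h$ is fixed, and also allows $H/h\to\infty$ at any rate. When $k_{\max}=\infty$, (3.11) bounds the number of outer iterations independently of the number of subdomains, without a coarse space.*

The constants $\beta$ and $\beta'$ of [9] come from the second derivatives of $\Phi$ and $\mathcal N$ at the root. These derivatives can now be compared.

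**COROLLARY 3.6.** *Let $\alpha$ and $b$ be $C^3$ near a root $u^*$, and let all states in some neighbourhood of $u^*$ be $M$-regular. For $\tau\le\tau_1$ and $e\in V$,*
$$\big\|d^2\Phi(u^*)[e,e]-d^2\Psi(u^*)[e,e]\big\|_\infty\le2C_1\sqrt\tau\,\|dS(u^*)e\|_\infty^2.$$
*Moreover, with everything evaluated at $u^*$,*
$$d^2\Psi[e,e]=dS^{-1}d^2b[e,e]=d^2\mathcal N[e,e]-2\,dS^{-1}\Big(\frac{d\alpha\,e}{\alpha}\;dS\,e\Big).\tag{3.12}$$

*Proof.* Apply (3.6) to $z=u^*+te$, divide by $t^2/2$ and let $t\to0$. At a nondegenerate root of a function $G$, its Newton map has second derivative $dG^{-1}d^2G$. Formula (3.12) then follows from $dF=\alpha\,dS$ and $d^2F[e,e]=\alpha\,d^2b[e,e]+2(d\alpha\,e)(dS\,e)$. □

**Discussion:** For a semilinear problem, $\alpha=1$ and $\Psi=\mathcal N$. Along regular iterates, any advantage of RASPEN over classical Newton then vanishes with $\tau$, however small the skeleton is relative to the volume. For a quasilinear problem of the form (2.2), a difference persists. It is reproduced in the limit by the modified Jacobian (2.3), which requires no nonlinear subdomain solve.

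### 3.3. Inexact Jacobian analysis

Consider the restricted version of the approximate Jacobian of ASPIN, as recalled in [8]:
$$\sum_i\theta_iP_i\big(R_i\,dF(z)P_i\big)^{-1}R_i\,dF(z).\tag{3.13}$$
Let $\widetilde\Phi(z)$ be the result of one step for $\mathcal F$ with this matrix in place of $d\mathcal F(z)$. This step approaches that of classical Newton, so the row scaling is an effect of the exact Jacobian.

**PROPOSITION 3.7.** *Let $z$ be $M$-regular with $\|S(z)\|_\infty\le M$. Assume that $\alpha$ is $C^1$, that $|d\alpha(z)\phi|\le M\alpha(z)\langle\phi\rangle$, and that $J=\alpha(z)^{-1}dF(z)$ satisfies $\|J^{-1}\|_\infty\le M$. If $\tau$ is small in terms of $M$, then $\widetilde\Phi(z)$ is defined and*
$$\|\widetilde\Phi(z)-\mathcal N(z)\|_\infty\le C(M)\sqrt\tau\,\|S(z)\|_\infty.$$

*Proof.* We have $J=L+B$ with $|B\phi|\le2M^2\langle\phi\rangle$. For small $\tau$, (3.3) makes each $R_iJP_i$ invertible, and Lemma 3.3 applies to $J$. Put
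$$h_i(\phi)=\phi-P_i(R_iJP_i)^{-1}R_iJ\phi,$$
so that $J\mathbf h(\phi)=0$. Row scalings cancel in (3.13), which is therefore the map $\phi\mapsto\phi-\hat{\mathbf h}(\phi)$. If $\phi$ is in its kernel, then $\mathbf h(\phi)$ is matched and vanishes by Lemma 3.3. Hence (3.13) is invertible.

Let $\mathbf c=z-\mathbf w(z)$ and $\zeta=\widetilde\Phi(z)-z$. The family $\boldsymbol\zeta=\mathbf h(\zeta)-\mathbf c$ glues to $\zeta$ and is matched. It satisfies
$$J\big(\boldsymbol\zeta-(\mathcal N(z)-z)\big)=S(z)-J\mathbf c=b(z)-b(z-\mathbf c)-B\mathbf c.$$
We conclude by Lemmas 3.1 and 3.3, using (3.2) and (3.7) with $\epsilon=0$. □

## 4. Illustrations

### 4.1. Test Models

#### 4.1.1. Forchheimer

Consider $-(q(\lambda u'))'=f$ on a uniform mesh of $(0,1)$, with $f$ bounded and $1\le\lambda\le\lambda_{\max}$. Here $q$ is the inverse of $Q(\sigma)=\sigma+\rho\sigma|\sigma|$, with $\rho>0$. Let $p_\pm$ be the values of $\lambda u'$ on the two edges at $x$. Then
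$$Lu=\frac{p_--p_+}h,\qquad F(u)=\frac{q(p_-)-q(p_+)}h-f.$$
Local solutions are unique because $q$ is increasing. The equation $F=0$ is equivalent to $p_+=Q(q(p_-)-hf)$. This gives (2.2), where $\alpha$ is a difference quotient of $q$ and
$$b=\frac{Q(q(p_-)-hf)-p_-}h=-f\int_0^1\big(1+2\rho|q(p_-)-thf|\big)\,dt.$$
As $h\to0$, this tends to $-f\sqrt{1+4\rho|p_-|}$.

As a function of $p=p_-$, $b$ is $C^1$ with $|b'|\le2\rho|f|$. When $|q(p)|>h|f|$, we have $b'=-2\rho f\operatorname{sgn}(p)q'(p)$. Suppose that $|p|\ge p_0>0$ on all edges of $z$, and that $h\|f\|_\infty<q(p_0/2)$. Then $|b'(p+\xi)-b'(p)|\le C|\xi|$ for all real $\xi$, so (R1) and (R2) hold uniformly in $h$.

All hypotheses of Theorem 3.5 can be checked when the pressure drop is large. Let $\bar p>0$ be the mean of $p$ with weight $1/\lambda$; it is fixed by the boundary data. States satisfy $\|p-\bar p\|_\infty\le\|Lu\|_\infty$, and increments satisfy $\|\phi\|_\infty\le\|p(\phi)\|_\infty\le\|L\phi\|_\infty$. For large $\bar p$, we have $|b|\le\bar p/4$ and $|b'|\le1/8$ on $I=[\bar p/2,2\bar p]$.

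If $p(z)$ takes its values in $I$, then $\|p(\phi)\|_\infty\le2\|dS(z)\phi\|_\infty$, which gives (R3). The next iterate satisfies
$$\|p^+-\bar p\|_\infty\le\tfrac14\bar p+\tfrac18\big(\|p^+-\bar p\|_\infty+\bar p\big),$$
so its values lie in $I$ again. Its residual is at most $\frac14\|p^+-p\|_\infty\le\frac12\|S(z)\|_\infty$. Theorem 3.5 thus applies with $k_{\max}=\infty$ from every such initial guess, with $M$ depending only on the data and on a bound for $\|Lz^{(0)}\|_\infty$.

#### 4.1.2. Nonlinear Diffusion

Let $A'=a$, with $a>0$ of class $C^3$. Let $g_x$ be nondecreasing, with $C^2$ bounds on compact sets that are uniform in $x$. In any dimension, the scheme
$$F(u)=LA(u)+g(u)$$
discretizes $-\nabla\cdot(a(u)\nabla u)+g(x,u)=0$ when $L$ is a discrete Laplacian. Local solutions are unique by the maximum principle for $A(u)$. Taylor's formula gives (2.2) with $\alpha=a(u)$ and
$$b_x(u)=\sum_y\ell_{xy}\kappa(u_x,u_y)(u_x-u_y)^2+\frac{g_x(u_x)}{a(u_x)},$$
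$$\kappa(s,t)=-\frac1{a(s)}\int_0^1(1-\sigma)\,a'\big(s+\sigma(t-s)\big)\,d\sigma.$$
For bounded $v$, differentiation and the Cauchy–Schwarz inequality yield
$$|db(v)\phi|\le C(1+|\nabla v|)\,m(\phi),\qquad|d^2b(v)[\psi,\phi]|\le C\,m(\psi)\,m(\phi),$$
where $m(\phi)=|\nabla\phi|+(1+|\nabla v|)\|\phi\|_\infty$. The first bound gives (R1). Integrating the second along $v=z+t\psi$ gives (R2). The constants depend only on $a$, $g$ and bounds for $z$ and $|\nabla z|$.

For this model, (2.3) subtracts the diagonal matrix $\operatorname{diag}(a'(u)F(u)/a(u))$ from the usual Jacobian.

### 4.2. The behaviour of RASPEN

**The scaling can remove the nonlinearity:** For the Forchheimer model with $f=0$, we have $b=0$. Both $\Psi$ and $\Phi$ then reach the solution in one step, for every $\rho$ and every initial guess.

In the remaining examples, $a(u)=1+u^2$ and $A(u)=u+u^3/3$, as in [9].

**The quadratic term can be arbitrarily worse than Newton's:** Take a uniform mesh of $(0,1)$, $g=0$ and $u_D=1$, so that $u^*=1$. Classical Newton acts node by node, and $d^2\mathcal N(u^*)[e,e]=e^2$. On the other hand, $dS(u^*)=L$, so (3.12) and (2.1) give
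$$d^2\Psi(u^*)[e,e]=-L_\Omega^{-1}|\nabla e|^2=e^2-2L_\Omega^{-1}(e\,Le).$$
For $e=\sin(j\pi x)$ with $j$ fixed, Corollary 3.6 shows that
$$d^2\Phi(u^*)[e,e]\longrightarrow\tfrac12\sin^2(j\pi x)-\tfrac12j^2\pi^2x(1-x)$$
uniformly as $h,\tau\to0$. Since $j$ is arbitrary, $\|d^2\Phi(u^*)\|\to\infty$ in the maximum norm, while $\|d^2\mathcal N(u^*)\|=1$. In this norm, the possibility $\beta>\beta'$ raised in [9] occurs with an unbounded ratio.

**The power of $\tau$ in (3.6) is sharp:** In the same problem, take an even number of free nodes. Use the subdomains $\{x_{2j-1},x_{2j}\}$, owning $x_{2j-1}$, and $\{x_{2j}\}$, owning $x_{2j}$. Then $\tau=h^2$. Suppose that a matched family has right-hand sides $g_1,g_2$ on a pair and $g_3$ on the corresponding singleton. Eliminating the duplicate unknown gives
$$L\hat{\mathbf v}(x_{2j-1})=g_1+\tfrac12(g_2-g_3),\qquad L\hat{\mathbf v}(x_{2j})=g_3.$$

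Let $e=x(1-x)/2$, so that $Le=1$. The family $\mathbf c=\mathcal K1$ equals $h^2$ on pairs and $h^2/2$ on singletons. Expanding (3.9) at $z=u^*$ shows that $\Delta=(d^2\Phi-d^2\Psi)(u^*)[e,e]$ is glued from the matched family with right-hand side $|\nabla e|^2-|\nabla(e-\mathbf c)|^2$. For this family,
$$(g_1,g_2,g_3)=(2he',-2he',0)+O(h^2).$$
Up to $O(h^2)$, $L\Delta$ therefore equals $he'$ at odd nodes and zero at even nodes. By the Green's function representation, $\Delta/h$ tends to the nonzero solution of $-y''=e'/2$, $y(0)=y(1)=0$. Hence $\sqrt\tau$ cannot be replaced by a higher power of $\tau$.

**RASPEN can move away from the root where Newton converges at once:** Take $F(u)=L^0A(u)+u$, where $L^0$ is the three-point Neumann Laplacian on $(0,1)$. This fits Section 2 with $L=L^0+I$, by linking each node with weight one to a fictitious Dirichlet node of value zero. From a constant $c$, classical Newton reaches $u^*=0$ in one step.

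The normal form on constants is $\sigma(c)=c/(1+c^2)$, and $dS(c)=L^0+\sigma'(c)I$. For $c>1$ we have $-1/8\le\sigma'(c)<0$. Functions of zero mean satisfy $\|\phi\|_\infty\le\|L^0\phi\|_\infty$, so treating the mean separately gives
$$\|dS(c)^{-1}\|_\infty\le|\sigma'(c)|^{-1}+16/7.$$
Each constant $c>1$ is thus regular uniformly in $h$, and
$$\Psi(c)=\frac{2c^3}{c^2-1}>2c.$$
Take as subdomains intervals of at most $H/h$ nodes, each containing a node outside the overlap. Then $\tau\le4H^2$ for small $H$. By Theorem 3.5, for every $c>1$ and every $k$, the RASPEN iterates from $c$ satisfy $\min u^{(k)}\ge2^kc$ once $H$ is small enough.

**The structure (2.2) cannot simply be dropped:** On a square Neumann grid, consider
$$F(u)=L_1^0A(u)+L_2^0u+u,$$
where the subscripts denote coordinate directions. Local solutions are unique by column diagonal dominance. For a decomposition into strips, $\mathcal F$ therefore preserves the functions that are constant along the strips. On such functions the RASPEN step, whenever defined, is the one-dimensional step.

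Start from a constant $c>1$. Thin strips normal to the first axis give a first iterate tending to $2c^3/(c^2-1)$. Strips normal to the second axis give exactly $0$. This anisotropic problem has no limit iteration independent of the decomposition.

**A large constant initial guess:** The diffusion experiment of [9] starts from $10^5$ with zero boundary data. This state is not regular uniformly in the mesh. For the scheme of Section 4.1.2, however, the first step can be analysed directly.

**PROPOSITION 4.1.** *Let $F(u)=LA(u)-f$ and $u_D=0$. Fix the mesh and a decomposition with indicator weights. Let $T$ be the iteration matrix of linear restricted additive Schwarz for $L$, and assume $m=T1>0$. Then $\Phi(t1)=O(1/t)$ as $t\to\infty$.*

*Proof.* The matrix $T$ is nonnegative, with $m\le1$. Its spectral radius is below one because $Ty<y$ for $y=L_\Omega^{-1}1$. The map $G(u)=u-\mathcal F(u)$ satisfies $A(G)=TA(u)+\varphi$ for a fixed vector $\varphi$. Differentiating, and using $sa(s)=3A(s)-2s$, gives
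$$a(G)\,(G-dG\,u)=3\varphi-2G+2Tu.$$
At $u=t1$ we have $G\sim tm^{1/3}$. Hence $G-dG\,u=O(1/t)$ and $dG\to\operatorname{diag}(m^{-2/3})T$. This limit has row sums $m^{1/3}\le1$, the same nonzero pattern as $T$, and the same rows with sum below one. Its spectral radius is therefore below one. The claim follows from $\Phi=(I-dG)^{-1}(G-dG\,u)$. □

Thus one RASPEN step takes a very large constant almost to the initial guess $0$, which is compatible with the boundary data. Classical Newton only reduces it by a factor close to $2/3$.

## 5. Conclusion

For problems of the form $\alpha(u)(Lu+b(u))=0$, and along regular iterates, one-level RASPEN with small subdomains is Newton's method for $Lu+b(u)=0$ up to an error $O(\sqrt\tau)$. For standard decompositions this error is $O(H)$, uniformly in the mesh and the overlap. When the limiting iteration converges under the same hypotheses, the number of outer iterations is bounded independently of the number of subdomains.

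The regularity hypothesis excludes fronts and boundary layers that sharpen with the mesh, degenerate diffusion, and flow reversal in the Forchheimer law. Nonlinear subdomain solves may do more than rescale the equations in those situations, and we do not claim to derive the iteration counts reported in [9]. For general anisotropic equations, the limit associated with a given sequence of decompositions remains to be determined.
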